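# Gauss's characterization of log-extrinsic Gaussians on homogeneous cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chevallier and Nielsen proved that, on the determinant-one surface of a Lorentz cone, extrinsic Gaussians are the only continuously differentiable location models whose maximum likelihood estimator is always the extrinsic mean. They asked whether this holds on the other irreducible symmetric cones. We prove it on every proper homogeneous convex cone of dimension at least two, a power of the characteristic function taking the place of the determinant. The densities need only be measurable, and the model need only be equivariant under a triangular group. If, for one sample size $n\ge3$, the extrinsic mean is almost surely at least as likely as the true parameter, then the densities are extrinsic Gaussians up to null sets. The same condition for the log-extrinsic mean characterizes log-extrinsic Gaussians on the cone itself. The bound $n\ge 3$ is optimal: on each of these cones we construct real analytic counterexamples for $n=2$.

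**Keywords:** Homogeneous cone; symmetric cone; log-extrinsic mean; maximum likelihood characterization; triangular group; Hilbert metric

## 1 Introduction

On a homogeneous space, the choice of an equivariant mean suggests a notion of Gaussian distribution: one looks for the location models whose maximum likelihood estimator (MLE) is that mean. This is how Gauss (1809) obtained the normal law. On spheres the same principle gives the von Mises-Fisher laws, see Bingham and Mardia (1975) and Duerinckx and Ley (2012).

A homogeneous cone $\mathcal C$ is an open convex cone, whose closure contains no line, on which the linear automorphisms act transitively. The self-dual ones are the symmetric cones, such as Lorentz cones and cones of positive definite matrices. On the determinant-one surface $\mathcal S$ of an irreducible symmetric cone of rank $r$, Chevallier and Nielsen (2024) study the extrinsic mean and the extrinsic Gaussians
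$$
E(x_1,\dots,x_n)=\frac{\sum_i x_i}{\det(\sum_i x_i)^{1/r}},\qquad f_{p,\kappa}(x)\propto e^{-\frac\kappa r\operatorname{trace}(p^{-1}x)} .
$$
Their theorem 9 shows that $E$ is the MLE of $p$. It also gives a converse under four assumptions: the cone is a Lorentz cone, the densities are continuously differentiable, the model is equivariant under all automorphisms preserving $\mathcal S$, and the MLE equals $E$ for all samples of all sizes. The converse on the other irreducible symmetric cones is left as an open problem.

In this paper we solve this problem and weaken all four assumptions. The converse holds on every homogeneous cone of dimension at least two, for measurable densities, for models equivariant under a triangular group only, and under an almost sure condition at a single sample size $n\ge3$. It fails for $n=2$ on every one of these cones.

Section 2 extends the extrinsic and log-extrinsic means to homogeneous cones. It also answers the other theoretical question of Chevallier and Nielsen (2024): on an irreducible symmetric cone, only the multiples of $\mathcal S$ give an equivariant extrinsic mean.

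In section 3 we show, in a general setting, that the likelihood condition for one $n\geq 3$ forces a density to have a smooth positive version with linear scores.

Section 4 contains the main result, theorem 2, its counterpart on the cone, and the counterexamples for $n=2$. Section 5 lists some remaining questions. The longer proofs are in the appendix.

## 2 Log-extrinsic means on homogeneous cones

Throughout, $\mathcal C$ is a homogeneous cone in a Euclidean space $V$ of dimension $d\ge2$, and $G(\mathcal C)$ is its group of linear automorphisms. The classical results that we use are stated in appendix 6.1.

Let $\varphi$ be the characteristic function of $\mathcal C$. Fix $o\in\mathcal C$ and set
$$
\delta(x)=\Big(\frac{\varphi(o)}{\varphi(x)}\Big)^{1/d},\qquad \mathcal S=\{\delta=1\},\qquad \pi(x)=\frac{x}{\delta(x)},\qquad h(x)=\log\delta(x).
$$
We have $\delta(gx)=|\operatorname{Det}g|^{1/d}\delta(x)$ for $g\in G(\mathcal C)$. Hence $\delta$ is homogeneous of degree one, and the subgroup $G(\mathcal S)$ preserving $\mathcal S$ is given by $|\operatorname{Det}g|=1$.

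For $p\in\mathcal S$, write $p^\sharp=\nabla\delta(p)$. The pairing $\langle p^\sharp,x\rangle$ is unchanged when an element of $G(\mathcal S)$ is applied to both $p$ and $x$. By lemma 1 of the appendix, for $p\in\mathcal S$ and $x\in\mathcal C$,
$$
\langle p^\sharp,x\rangle\ge\delta(x),\quad\text{with equality if and only if } p=\pi(x). \tag{1}
$$

The extrinsic mean on $\mathcal S$ and the log-extrinsic mean on $\mathcal C$ are
$$
E(x_1,\dots,x_n)=\pi\Big(\sum_i x_i\Big),\qquad L(x_1,\dots,x_n)=e^{\frac1n\sum_i h(x_i)}\,E(\pi(x_1),\dots,\pi(x_n)).
$$
They are equivariant under $G(\mathcal S)$ and $G(\mathcal C)$ respectively.

When $\mathcal C$ is an irreducible symmetric cone of rank $r$, take for $o$ the Jordan unit, and use the inner product $\operatorname{trace}(xy)$. Then $\delta=\det^{1/r}$ and $p^\sharp=p^{-1}/r$, see Faraut and Korányi (1994), section III.4. We thus recover the means of Chevallier and Nielsen (2024). In this case no other section could have been used, as these authors suspected.

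**Proposition 1.** *Let $\mathcal C$ be an irreducible symmetric cone and let $\mathcal S'\subset\mathcal C$ meet each ray exactly once. Fix $n\ge2$, and define the mean of $n$ rays as the ray through the sum of their representatives in $\mathcal S'$. If this mean is $G(\mathcal C)$-equivariant, then $\mathcal S'$ is a multiple of $\mathcal S$.*

*Proof.* Let $N$ be the function on $\mathcal C$, homogeneous of degree one, which equals $1$ on $\mathcal S'$. After rescaling $\mathcal S'$, assume $N(o)=1$. Let $g\in G(\mathcal C)$ and let $x,y\in\mathcal C$ be linearly independent. Equivariance for the rays of $x,y,\dots,y$ says that
$$
\frac{gx}{N(x)}+(n-1)\frac{gy}{N(y)}\qquad\text{and}\qquad\frac{gx}{N(gx)}+(n-1)\frac{gy}{N(gy)}
$$
are proportional. Hence $N(gx)/N(x)$ does not depend on $x$, and $N(gx)=N(go)N(x)$.

Let $x=\sum_i\lambda_ic_i$ be a spectral decomposition, and set $\nu(\mu)=N(\sum_i\mu_ic_i)$ for $\mu\in\mathbb R_{>0}^r$. The quadratic representation of $\sum_i\sqrt{\mu_i}\,c_i$ belongs to $G(\mathcal C)$ and multiplies each $c_i$ by $\mu_i$. Hence $\nu$ is multiplicative. Every permutation of the $c_i$ is induced by a Jordan automorphism (Faraut and Korányi (1994), theorem IV.2.5), so $\nu$ is symmetric. Multiplying the $r$ cyclic shifts of $\lambda$ gives $N(x)^r=N(\det(x)\,o)=\det x$. $\square$

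We return to an arbitrary homogeneous cone. Let $W=\{u\in V:\langle o^\sharp,u\rangle=0\}$ be the tangent space of $\mathcal S$ at $o$, and let $P(x)=x-\langle o^\sharp,x\rangle o$ be the projection onto $W$ along $\mathbb Ro$. By lemma 1, $P$ restricts to a diffeomorphism from $\mathcal S$ onto $W$. For samples in $\mathcal S$,
$$
E(x_1,\dots,x_n)=o\iff\sum_iP(x_i)=0. \tag{2}
$$

Densities on $\mathcal S$ refer to the $G(\mathcal S)$-invariant measure $v_{\mathcal S}(B)=\operatorname{Leb}\{tx:x\in B,\ 0<t\le1\}$. We identify $\mathcal C$ with $\mathcal S\times\mathbb R$ through $(\pi,h)$, and densities on $\mathcal C$ refer to $v_{\mathcal S}\otimes dh$.

Finally, fix a triangular group $T\subset G(\mathcal C)$ as in appendix 6.1. For real positive definite matrices, it consists of the maps $x\mapsto AxA^\top$ with $A$ lower triangular with positive diagonal. The group $T$ is simply transitive on $\mathcal C$. It is the product of the positive homotheties and of $T(\mathcal S)=T\cap G(\mathcal S)$, which is simply transitive on $\mathcal S$. In particular $v_{\mathcal S}$ is the image of a Haar measure of the non-compact group $T(\mathcal S)$, so $v_{\mathcal S}(\mathcal S)=\infty$.

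## 3 Location models and their scores

Let $G$ be a Lie group acting smoothly and simply transitively on a manifold $\mathcal M$, with an invariant measure given by a smooth positive density. Let $A:\mathcal M^n\to\mathcal M$ be smooth and $G$-equivariant. Our two main examples of $(\mathcal M,G,A)$ are $(\mathcal S,T(\mathcal S),E)$ and $(\mathcal C,T,L)$.

**Definition 1.** A *location model* is a family $(f_p)_{p\in\mathcal M}$ of Borel probability densities $f_p:\mathcal M\to[0,\infty)$ such that $f_{gp}(gx)=f_p(x)$ for all $g\in G$ and $p,x\in\mathcal M$. Consider the inequality
$$
\prod_{i=1}^n f_{A(x_1,\dots,x_n)}(x_i)\ \ge\ \prod_{i=1}^n f_p(x_i). \tag{3}
$$

- The model has property $(\mathrm P_n)$ if Eq. 3 holds with probability one when the $x_i$ are drawn independently from $f_p$. By equivariance, this does not depend on $p$.
- The model has property $(\mathrm P_n^*)$ if Eq. 3 holds for all $p,x_1,\dots,x_n$, that is, if $A$ is always a maximizer of the likelihood.

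Since the action is simply transitive, every probability density generates a location model. A model on $\mathcal S$ or $\mathcal C$ is called *fully equivariant* when the relation $f_{gp}(gx)=f_p(x)$ extends to $G(\mathcal S)$ or $G(\mathcal C)$. The location models of Chevallier and Nielsen (2024) are the fully equivariant ones.

For $Y$ in the Lie algebra $\mathfrak g$ of $G$, write $D_YF(x)=\frac{d}{dt}F(\exp(tY)x)|_{t=0}$.

**Theorem 1 (Linear scores).** *Assume that $\mathcal M$ is a Euclidean space, on which $G$ need not act linearly, and that $A(u_1,\dots,u_n)=0$ if and only if $\sum_iu_i=0$. Let $n\ge3$. Consider a location model with property $(\mathrm P_n)$, and let $f$ be its density with parameter $0$.*

*Then $f=e^{-F}$ almost everywhere, where $F$ is smooth and $D_YF$ is a linear form for every $Y\in\mathfrak g$. Under $(\mathrm P_n^*)$, the equality $f=e^{-F}$ holds everywhere.*

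The proof is in appendix 6.2. For a smooth positive density, the linearity of the scores is Gauss's argument, carried out for one $n\ge3$ by Azzalini and Genton (2007). It is also related to Osband's principle, see Fissler and Ziegel (2016) and the geometric version of Navas (2026). The point of theorem 1 is that positivity and smoothness are conclusions, although Eq. 3 is only assumed almost surely.

**Corollary 1.** *Let $f$ be a Borel probability density on $\mathbb R^k$. If the translation model $f(x-p)$ has property $(\mathrm P_n)$ for the arithmetic mean and one $n\ge3$, then $f$ is almost everywhere a centered normal density.*

*Proof.* The gradient of $F$ is linear, so $F$ is a quadratic form plus a constant. The form is positive definite because $e^{-F}$ is integrable. $\square$

For comparison, Teicher (1961) uses the sample sizes 2 and 3 together and a semicontinuity assumption, while Azzalini and Genton (2007) use one sample size and differentiability. Measurable densities on Euclidean spaces appear in Findeisen (1982) and Stadje (1993), with a likelihood condition on every sample. Duerinckx et al. (2014) review this literature.

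## 4 Gaussian like distributions

### 4.1 Extrinsic Gaussians on $\mathcal S$

For $p\in\mathcal S$ and $\kappa>0$, set
$$
f_{p,\kappa}(x)=\frac1{Z(\kappa)}e^{-\kappa\langle p^\sharp,x\rangle},\qquad x\in\mathcal S .
$$
By invariance the normalizing factor does not depend on $p$. Since $o^\sharp$ lies in the open dual cone,
$$
Z(\kappa)=\int_{\{\delta\le1\}}e^{-\kappa\langle o^\sharp,\pi(y)\rangle}dy\le\int_{\mathcal C}e^{-\kappa\langle o^\sharp,y\rangle}dy<\infty .
$$
On irreducible symmetric cones these are the Wishart laws conditioned on the determinant of Massam (1994). Fixing $\kappa$ then gives the models $\mathcal M^s_{\mathcal S}$ of Chevallier and Nielsen (2024).

**Theorem 2 (Characterization on $\mathcal S$).** *Let $\mathcal C$ be a homogeneous cone of dimension at least two, and fix $n\ge3$. Let $(f_p)$ be a location model on $\mathcal S$ for the group $T(\mathcal S)$, and let the mean be $E$.*

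1. *Property $(\mathrm P_n)$ holds if and only if there is $\kappa>0$ such that, for every $p$, $f_p=f_{p,\kappa}$ almost everywhere.*
2. *Property $(\mathrm P_n^*)$ holds if and only if there is $\kappa>0$ such that, for every $p$, $f_p=f_{p,\kappa}$ everywhere. In that case $E$ is the unique MLE for all samples of all sizes.*

See appendix 6.3 for the proof. Applied to fully equivariant models on irreducible symmetric cones, the second part solves the open problem recalled in the introduction.

Full equivariance is thus a consequence of $(\mathrm P_n^*)$. This has no Euclidean analogue: in corollary 1 the covariance matrix is arbitrary, whereas on $\mathcal S$ only the scalar $\kappa$ remains free.

Invariance under the triangular group is also used by Ishi and Kołodziejek (2016) to characterize Wishart families on homogeneous cones. They start from a natural exponential family, while here the exponential form has to be derived.

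### 4.2 Log-extrinsic Gaussians on the cone

For $p,x\in\mathcal C$ and $\kappa,\sigma>0$, the log-extrinsic Gaussian density is
$$
f_{p,\kappa,\sigma}(x)=f_{\pi(p),\kappa}(\pi(x))\,\frac1{\sigma\sqrt{2\pi}}\,e^{-\frac{(h(x)-h(p))^2}{2\sigma^2}}. \tag{4}
$$

**Theorem 3 (Characterization on $\mathcal C$).** *Let $\mathcal C$ be a homogeneous cone of dimension at least two, and fix $n\ge3$. Let $(f_p)$ be a location model on $\mathcal C$ for the group $T$, and let the mean be $L$. Property $(\mathrm P_n)$ holds if and only if there are $\kappa,\sigma>0$ such that, for every $p$, $f_p=f_{p,\kappa,\sigma}$ almost everywhere. Property $(\mathrm P_n^*)$ holds if and only if these equalities hold everywhere.*

The proof is in appendix 6.4. For Lorentz cones, Chevallier and Nielsen (2024) state such a characterization in their section 5.2, as a counterpart of the results on the two factors. Theorem 3 does not assume that $\pi(x)$ and $h(x)$ are independent under the model. Their independence is part of the conclusion.

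### 4.3 Samples of size two

On the real line, Gauss's characterization fails for $n=2$, see Azzalini and Genton (2007). The reason is that the reflection about the mean exchanges the two observations. This argument carries over to Lorentz cones, but in higher rank the geodesic symmetries of $\mathcal S$ are not linear, and they need not be isometries on a non-symmetric cone. We use a smoothing of Hilbert's projective metric instead.

Fix $0<\omega<1$. By lemma 1, for $p,x\in\mathcal S$ there are unique numbers $\lambda^-=\lambda^-(p,x)$ and $\lambda^+=\lambda^+(p,x)$ such that $x-\lambda^-p$ and $\lambda^+p-x$ lie in $\mathcal C$ and
$$
\delta(x-\lambda^-p)=\delta(\lambda^+p-x)=\omega. \tag{5}
$$
We check in appendix 6.5 that $0<\lambda^-<\lambda^+$. Put $R_\omega=\lambda^+/\lambda^-$. For $r\times r$ positive definite matrices, $\lambda^-$ is the smallest real root of $\det(x-\lambda p)=\omega^r$, and $\lambda^+$ is the largest real root of $\det(\lambda p-x)=\omega^r$.

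**Theorem 4 (Two observations never suffice).** *Let $\mathcal C$ be a homogeneous cone of dimension at least two. For $\kappa,\beta>0$ and $0<\omega<1$, the densities*
$$
f_p(x)\propto e^{-\kappa\langle p^\sharp,x\rangle}R_\omega(p,x)^{-\beta}
$$
*form a fully equivariant location model on $\mathcal S$. They are positive and real analytic, and $E$ is the unique MLE for every sample of size two. They are not extrinsic Gaussians.*

The proof is in appendix 6.5. Putting these densities in place of the first factor of Eq. 4 shows that theorem 3 also fails for $n=2$.

As $\omega\to0$, $\log R_\omega$ tends to Hilbert's metric, see Bushell (1973). The classical additivity of that metric along segments suggested the construction.

## 5 Discussion and open problems

On every homogeneous cone of dimension at least two, three observations characterize the extrinsic and log-extrinsic Gaussians, and two do not. Together with proposition 1, this settles the two theoretical questions raised by Chevallier and Nielsen (2024).

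We have not described all the models with property $(\mathrm P_2^*)$. One may ask to what extent mixtures of the functions $\log R_\omega$ account for the fully equivariant ones. It would also be useful to know what can be said of a model for which Eq. 3 fails with a small positive probability.

## 6 Appendix

### 6.1 Homogeneous cones and triangular groups

We rely on two classical results.

**The characteristic function** (Vinberg (1963); Faraut and Korányi (1994), section I.3). Let
$$
\mathcal C^*=\{y:\langle x,y\rangle>0\text{ for all }x\in\overline{\mathcal C}\setminus\{0\}\},\qquad \varphi(x)=\int_{\mathcal C^*}e^{-\langle x,y\rangle}dy .
$$
The function $\varphi$ is real analytic on $\mathcal C$ and tends to infinity at each boundary point. It satisfies $\varphi(gx)=|\operatorname{Det}g|^{-1}\varphi(x)$ for $g\in G(\mathcal C)$. The Hessian of $\log\varphi$ is positive definite, and $-\nabla\log\varphi(x)\in\mathcal C^*$.

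**The triangular group** (Vinberg (1963)). There are an integer $r$, called the rank, a decomposition $V=\bigoplus_{1\le i\le j\le r}V_{ij}$ with $\dim V_{ii}=1$, and a connected Lie subgroup $T\subset G(\mathcal C)$ with the following properties.

- The group $T$ is simply transitive on $\mathcal C$.
- Its Lie algebra contains the maps $H_1,\dots,H_r$, where $H_k$ multiplies $V_{kk}$ by $1$, the spaces $V_{ik}$ $(i<k)$ and $V_{kj}$ $(j>k)$ by $\frac12$, and the other spaces by $0$. In particular $\sum_kH_k=I$.
- If $r=2$, there are linear coordinates $(a,z,b)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R$ on $V_{11}\oplus V_{12}\oplus V_{22}$ in which $\mathcal C=\{a>0,\ ab>z\cdot z\}$. The Lie algebra of $T$ is then spanned by $H_1$, $H_2$ and the maps $Y_w(a,z,b)=(0,aw,2w\cdot z)$, for $w\in\mathbb R^{d-2}$.

Since $d\ge2$, we have $r\ge2$. The Lie algebra $\mathfrak t$ of $T(\mathcal S)$ consists of the traceless elements of the Lie algebra of $T$.

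**Lemma 1.**

1. *Eq. 1 holds.*
2. *For $x,y\in\mathcal C$, $\delta(x+y)\ge\delta(x)+\delta(y)$, with equality if and only if $\pi(x)=\pi(y)$.*
3. *For $u\in V$ and $p\in\mathcal C$, the set $\{t:u+tp\in\mathcal C\}$ is a half-line $(t_0,\infty)$. The function $t\mapsto\delta(u+tp)$ has a positive derivative and maps this half-line onto $(0,\infty)$. For $\omega>0$, the solution $t_\omega(u,p)$ of $\delta(u+tp)=\omega$ is real analytic in $(u,p)$.*
4. *The map $P:\mathcal S\to W$ is a diffeomorphism.*

*Proof.* 1. For $p\in\mathcal S$ we have $p^\sharp=-\frac1d\nabla\log\varphi(p)\in\mathcal C^*$, and $\langle p^\sharp,p\rangle=1$ by Euler's identity. If $x\in\mathcal S$ and $x\ne p$, strict convexity gives
$$
0=\log\varphi(x)-\log\varphi(p)>-d\,\langle p^\sharp,x-p\rangle .
$$
Hence $\langle p^\sharp,x\rangle>1$. The general case follows by homogeneity.

2. With $p=\pi(x+y)$ we have $\delta(x+y)=\langle p^\sharp,x\rangle+\langle p^\sharp,y\rangle$. Apply Eq. 1 to both terms.

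3. The set is an open interval. It contains all large $t$ because $\mathcal C$ is an open cone, and it is bounded below because $\langle o^\sharp,u+tp\rangle>0$ on it. The derivative equals $\langle\pi(u+tp)^\sharp,p\rangle\ge\delta(p)>0$, and $\delta$ tends to $0$ at the boundary of $\mathcal C$. Analyticity follows from the implicit function theorem.

4. The inverse is $u\mapsto u+t_1(u,o)\,o$. $\square$

### 6.2 Proof of theorem 1

For each $u\in\mathcal M$, the map $g\mapsto gu$ is a diffeomorphism from $G$ to $\mathcal M$. Let $g_u$ be the element sending $0$ to $u$. Null sets on manifolds are understood in the sense of Lebesgue measure in charts. Let
$$
\Sigma=\Big\{y\in\mathcal M^n:\sum_iy_i=0\Big\},
$$
with coordinates $y_1,\dots,y_{n-1}$.

The map $(g,y)\mapsto(gy_1,\dots,gy_n)$ is a diffeomorphism from $G\times\Sigma$ onto $\mathcal M^n$, with inverse $x\mapsto(g_{A(x)},g_{A(x)}^{-1}x)$. In these variables, Eq. 3 with $p=0$ reads
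$$
\prod_{i=1}^nf(y_i)\ \ge\ \prod_{i=1}^nf(gy_i). \tag{6}
$$
This is trivial when the right side vanishes. Hence $(\mathrm P_n)$ is equivalent to Eq. 6 for almost every $(g,y)\in G\times\Sigma$, and $(\mathrm P_n^*)$ is equivalent to Eq. 6 for every $(g,y)$.

Let $\Omega$ be the open set of points having a neighborhood on which $f$ is almost everywhere bounded below by a positive constant. The next lemma uses the continuity argument familiar from the Steinhaus-Weil theorem.

**Lemma 2.** *Let $\bar y\in\Sigma$. If the set of $g\in G$ such that $f(g\bar y_i)>0$ for all $i$ is not null, then $\bar y_1\in\Omega$.*

*Proof.* Let $dg$ be a Haar measure. There are $\eta>0$ and a compact set $K\subset G$ such that
$$
J(y)=\int_K\prod_i\mathbf 1_{\{f\ge\eta\}}(gy_i)\,dg
$$
is positive at $\bar y$. The function $g\mapsto\mathbf 1_{\{f\ge\eta\}}(gu)$ is the right translate by $g_u$ of a fixed bounded function. It therefore depends continuously on $u$ in $L^1(K)$, so $J$ is continuous and positive near $\bar y$. By Eq. 6 and Fubini's theorem,
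$$
\prod_if(y_i)\ge\eta^n\quad\text{for almost every $y$ in a neighborhood of $\bar y$ in }\Sigma. \tag{7}
$$

Write $y_i=\bar y_i+z_i$ for $i<n$, and $y_n=\bar y_n-\sum_{i<n}z_i$. Let the $z_i$ range over a ball $B$ centered at $0$, small enough for $y$ to stay in this neighborhood. All the $y_i$ then lie in a compact set $Q$. Choose $R>0$ with
$$
\operatorname{Leb}\{u\in Q:f(u)>R\}<\operatorname{Leb}(B)/n .
$$
Fix $z_1$, and let $z_2,\dots,z_{n-1}$ be independent and uniform on $B$. Each of $y_2,\dots,y_n$ has a density bounded by $1/\operatorname{Leb}(B)$. For $y_n$ this uses $n\ge3$. Hence, with positive probability, $f(y_i)\le R$ for all $i\ge2$. By Eq. 7 and Fubini's theorem, $f(\bar y_1+z_1)\ge\eta^nR^{1-n}$ for almost every $z_1\in B$. $\square$

**1. The logarithm of $f$ is locally integrable.** Since $f>0$ on a set of positive measure, lemma 2 with $\bar y=(0,\dots,0)$ gives $0\in\Omega$.

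Suppose that $\Omega\ne\mathcal M$, and let $u\neq0$ be a point of minimal norm in the complement. The open ball $B_0$ of center $0$ and radius $\|u\|$ is contained in $\Omega$, so $f>0$ almost everywhere on $B_0$. Consider
$$
\bar y=\Big(u,-\frac u{n-1},\dots,-\frac u{n-1}\Big)\in\Sigma .
$$
Since $n\ge3$, its last $n-1$ points lie in $B_0$. The element of $G$ sending $u$ to $(1-\varepsilon)u$ tends to the identity as $\varepsilon\to0$. For small $\varepsilon>0$ it thus sends all the $\bar y_i$ into $B_0$.

The elements $g$ with this last property form a non-empty open set, and almost all of them satisfy $f(g\bar y_i)>0$ for every $i$. Lemma 2 gives $u\in\Omega$, a contradiction.

Hence $F=-\log f$ is locally essentially bounded above. Since also $F\ge-f$, it is locally integrable.

**2. The scores are linear.** Following a standard method for functional equations, we run Gauss's argument in the sense of distributions. For a test function $\chi$ on $\Sigma$, let $\chi_i$ be its $i$-th marginal. This is the test function on $\mathcal M$ such that $\int_\Sigma\psi(y_i)\chi(y)\,dy=\int\psi\chi_i$ for all locally integrable $\psi$. Set
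$$
I(g)=\int_\Sigma\chi(y)\sum_iF(gy_i)\,dy=\sum_i\int F(u)\,\chi_i(g^{-1}u)\,|\operatorname{Jac}g^{-1}(u)|\,du .
$$
The second expression shows that $I$ is smooth.

If $\chi\ge0$, Eq. 6 gives $I(g)\ge I(\mathrm{id})$ for almost every $g$, hence for every $g$. Differentiating along $\exp(tY)$ at $t=0$, we obtain
$$
\sum_{i=1}^n\langle D_YF,\chi_i\rangle=0, \tag{8}
$$
where $D_YF$ is a distribution. Every test function is a difference of two non-negative ones, so Eq. 8 holds for all $\chi$.

Let $\xi,\xi'\in\mathcal M$. Apply Eq. 8 to the derivative of $\chi$ taken in the direction $\xi$ in the variable $y_1$, and in the direction $\xi'$ in the variable $y_2$. For $i<n$, the $i$-th marginal of this derivative is zero, because at least one of $y_1,y_2$ is integrated out. Its $n$-th marginal is $\partial_\xi\partial_{\xi'}\chi_n$, by two integrations by parts. Therefore
$$
\langle D_YF,\partial_\xi\partial_{\xi'}\chi_n\rangle=0 .
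$$
Every test function $\zeta$ on $\mathcal M$ is of the form $\chi_n$: take $\chi(y)=\zeta(y_n)\rho(y_2,\dots,y_{n-1})$, where $\rho$ is a test function of integral one. Thus all second derivatives of $D_YF$ vanish, and $D_YF$ is a linear form plus a constant $c$. Eq. 8 reduces to $nc\int\chi=0$, so $c=0$.

As $Y$ runs over a basis of $\mathfrak g$, the vector fields $D_Y$ form a smooth frame of $\mathcal M$. All first partial derivatives of the distribution $F$ are therefore smooth, and $F$ agrees almost everywhere with a smooth function. From now on $F$ denotes that function.

**3. Removal of the null set.** Assume $(\mathrm P_n^*)$. Let $\tilde f=e^{-F}$, and let $N$ be the null set $\{f\ne\tilde f\}$. Since $n\ge3$, each map $y\mapsto y_i$ with $i\ge2$ is affine and onto on each slice $\{y\in\Sigma:y_1=\text{const}\}$. Hence, on a dense subset of each slice, $y_2,\dots,y_n$ avoid any prescribed null set.

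Fix $u\in\mathcal M$, and choose $y\in\Sigma$ with $y_1=u$ and $y_2,\dots,y_n\notin N$. For almost every $g$, no $gy_i$ lies in $N$, and Eq. 6 gives
$$
f(u)\prod_{i\ge2}\tilde f(y_i)\ge\prod_i\tilde f(gy_i).
$$
Letting $g$ tend to the identity, we get $f(u)\ge\tilde f(u)$.

Next choose $g_k\to\mathrm{id}$ with $g_k^{-1}u\notin N$. Choose $y^k\to y$ in $\Sigma$ with $y_1^k=g_k^{-1}u$ and $y^k_i\notin N\cup g_k^{-1}N$ for $i\ge2$. Eq. 6 gives
$$
\prod_i\tilde f(y_i^k)\ge f(u)\prod_{i\ge2}\tilde f(g_ky_i^k).
$$
In the limit $\tilde f(u)\ge f(u)$. Hence $f=\tilde f$ everywhere. $\square$

### 6.3 Proof of theorem 2

Let $\mathcal L$ be the space of restrictions to $\mathcal S$ of linear forms on $V$. Since $\mathcal S$ spans $V$, it is isomorphic to the dual of $V$. For $Y\in\mathfrak t$ and $\ell\in\mathcal L$ we have $D_Y\ell=\ell\circ Y\in\mathcal L$. The vector fields satisfy $[D_Y,D_{Y'}]=-D_{[Y,Y']}$.

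The next lemma replaces the rotational symmetry used by Chevallier and Nielsen (2024). It amounts to the vanishing of the first cohomology of $\mathfrak t$ with coefficients in $\mathcal L$, which we prove by the usual comparison of weights.

**Lemma 3.** *Let $F$ be a smooth function on $\mathcal S$ such that $D_YF\in\mathcal L$ for every $Y\in\mathfrak t$. Then $F$ is an element of $\mathcal L$ plus a constant. If moreover $D_YF(o)=0$ for all $Y$, then $F(x)=\kappa\langle o^\sharp,x\rangle+c$ for some $\kappa,c\in\mathbb R$.*

*Proof.* Subtracting an element of $\mathcal L$ from $F$ preserves the first hypothesis. The manifold $\mathcal S$ is connected and the $D_Y$ span its tangent spaces. It is therefore enough to reach, by such subtractions, a function annihilated by all the $D_Y$.

Assume first that $r\ge3$. The traces of $H_1,\dots,H_r$ are positive and sum to $d$. Hence $\tau=\operatorname{Trace}(H_k)/d$ lies in $(0,\frac13]$ for some $k$. Let $H=H_k-\tau I\in\mathfrak t$. The eigenvalues of $D_H$ on $\mathcal L$ are among $-\tau$, $\frac12-\tau$ and $1-\tau$, so none of them lies in $\frac12\mathbb Z$. In particular $D_H$ is invertible on $\mathcal L$, and after a subtraction we may assume that $D_HF=0$.

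The map $\operatorname{ad}H=\operatorname{ad}H_k$ is diagonalizable on $\operatorname{End}(V)$ with eigenvalues in $\frac12\mathbb Z$. The same is true on the invariant subspace $\mathfrak t$. If $Y\in\mathfrak t$ satisfies $[H,Y]=\mu Y$ with $\mu\in\frac12\mathbb Z$, then
$$
D_H(D_YF)=D_YD_HF-\mu D_YF=-\mu D_YF .
$$
Since $-\mu$ is not an eigenvalue of $D_H$ on $\mathcal L$, we get $D_YF=0$. These $Y$ span $\mathfrak t$.

Assume now that $r=2$. Then $\mathfrak t$ is spanned by $H=H_1-H_2$ and the $Y_w$. Writing $D_w$ for $D_{Y_w}$, we have
$$
D_H=a\partial_a-b\partial_b,\qquad D_w=a\,w\cdot\partial_z+2(w\cdot z)\partial_b,\qquad[D_H,D_w]=D_w .
$$
After subtracting a combination of $a$ and $b$, we may assume that $D_HF=\xi\cdot z$ with $\xi\in\mathbb R^{d-2}$. Then
$$
(D_H-1)D_wF=D_wD_HF=(\xi\cdot w)\,a .
$$
On $\mathcal L$, the range of $D_H-1$ is spanned by $b$ and the coordinates of $z$, and its kernel is $\mathbb Ra$. Both sides of the equation must therefore vanish. This gives $\xi=0$ and, by linearity in $w$, $D_wF=(\xi'\cdot w)\,a$ for some $\xi'\in\mathbb R^{d-2}$. The function $F-\xi'\cdot z$ is annihilated by $D_H$ and by all the $D_w$.

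In both cases the original function is $F=\ell+c$ with $\ell\in\mathcal L$. If all $D_YF(o)$ vanish, the linear form $\ell$ vanishes on the tangent space $W$. It is then a multiple of $\langle o^\sharp,\cdot\rangle$. $\square$

Assume $(\mathrm P_n)$. Transport the action of $T(\mathcal S)$, the measure and the mean to $W$ through $P$. By Eq. 2, theorem 1 applies. Hence $f_o=e^{-F}$ almost everywhere, where $F$ is smooth and each $D_YF$ is a linear form on $W$ composed with $P$. Such a function belongs to $\mathcal L$ and vanishes at $o$.

Lemma 3 gives $F(x)=\kappa\langle o^\sharp,x\rangle+c$. Since $\langle o^\sharp,x\rangle\ge1$ on $\mathcal S$ and $v_{\mathcal S}(\mathcal S)=\infty$, integrability forces $\kappa>0$. Thus $f_o=f_{o,\kappa}$ almost everywhere, and everywhere under $(\mathrm P_n^*)$. Equivariance gives the same conclusion for every $p$.

Conversely, the log-likelihood in the model $(f_{p,\kappa})$ is $-\kappa\langle p^\sharp,\sum_ix_i\rangle$ up to a constant. By Eq. 1 its only maximizer is $p=\pi(\sum_ix_i)$, for any sample size. This proves $(\mathrm P_n^*)$.

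Finally, the maps $(g,y)\mapsto y_i$ and $(g,y)\mapsto gy_i$ are submersions on $G\times\Sigma$. Changing $f_o$ on a null set therefore changes the two sides of Eq. 6 only on a null set, and preserves $(\mathrm P_n)$. $\square$

### 6.4 Proof of theorem 3

Use the coordinates $(x,h)\in\mathcal S\times\mathbb R$. The group $T(\mathcal S)$ acts on $x$, and the homotheties translate $h$. In the chart $(P(x),h)\in W\times\mathbb R$, the mean $L$ equals $o$ exactly when the observations sum to zero.

Assume $(\mathrm P_n)$. By theorem 1, $f_o=e^{-F}$ almost everywhere, and everywhere under $(\mathrm P_n^*)$, where $F$ is smooth and
$$
\partial_hF=\alpha h+\ell(x),\qquad D_YF=\gamma_Yh+\ell_Y(x)\quad(Y\in\mathfrak t).
$$
Here $\alpha$ and $\gamma_Y$ are real numbers, and $\ell,\ell_Y\in\mathcal L$ vanish at $o$.

Since $\partial_h$ and $D_Y$ commute, $D_Y\ell=\gamma_Y$. But $\mathcal L$ contains no non-zero constant. Indeed, a linear form equal to $1$ on $\mathcal S$ would equal $\delta$ on $\mathcal C$, which contradicts part 2 of lemma 1 because $d\ge2$. Hence $D_Y\ell=0$ for all $Y$, so $\ell$ is constant and therefore zero.

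It follows that $F(x,h)=\frac\alpha2h^2+F(x,0)$. Lemma 3 applies to $F(\cdot,0)$ and gives
$$
F(x,h)=\frac\alpha2h^2+\kappa\langle o^\sharp,x\rangle+c .
$$
Integrability forces $\alpha>0$ and $\kappa>0$. By equivariance we obtain Eq. 4 with $\sigma^2=1/\alpha$.

Conversely, the likelihood for Eq. 4 is the product of a function of $\pi(p)$ and a function of $h(p)$. Their unique maximizers are $E(\pi(x_1),\dots,\pi(x_n))$ and $\frac1n\sum_ih(x_i)$, so $L$ is the MLE. Null sets are handled as in appendix 6.3. $\square$

### 6.5 Proof of theorem 4

**1. The model is well defined.** In the notation of lemma 1, $\lambda^-(p,x)=-t_\omega(x,p)$ and $\lambda^+(p,x)=t_\omega(-x,p)$. Both functions are real analytic. By uniqueness in Eq. 5, they are invariant under $G(\mathcal S)$.

Since $\delta(x)=1>\omega$, we have $\lambda^->0$. Since
$$
(\lambda^+-\lambda^-)p=(\lambda^+p-x)+(x-\lambda^-p)\in\mathcal C,
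$$
we have $\lambda^+>\lambda^-$, that is, $R_\omega>1$. The normalizing factor of $f_p$ is thus at most $Z(\kappa)$, and by invariance it does not depend on $p$.

**2. The MLE for two observations.** Let $x,y\in\mathcal S$ and $q=E(x,y)$. We claim that $q$ is the unique minimizer on $\mathcal S$ of
$$
\rho(p)=\frac{\lambda^+(p,x)}{\lambda^-(p,y)} .
$$
On the half-line $\{t:ty-x\in\mathcal C\}$, set $\psi(t)=\delta(ty-x)-\omega(1+t)$. By Eq. 1,
$$
\psi'(t)=\langle\pi(ty-x)^\sharp,y\rangle-\omega\ge1-\omega>0 .
$$

Fix $p$, and write $u=\lambda^+(p,x)p-x$ and $u'=y-\lambda^-(p,y)p$. These two points lie in $\mathcal C$, they satisfy $\delta(u)=\delta(u')=\omega$, and
$$
\rho(p)\,y-x=u+\rho(p)\,u' .
$$
By part 2 of lemma 1, $\psi(\rho(p))\ge0$, with equality if and only if $u=u'$.

If $u=u'$, then $x+y$ is a multiple of $p$, so $p=q$. Conversely, if $p=q$, write $x+y=cp$. Then $u=y-(c-\lambda^+(p,x))p$, and uniqueness in Eq. 5 gives $u=u'$. Thus $\psi(\rho(p))>0=\psi(\rho(q))$ for $p\ne q$. The claim follows since $\psi$ is increasing.

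Exchanging $x$ and $y$ and multiplying the two ratios, we find
$$
R_\omega(p,x)R_\omega(p,y)>R_\omega(q,x)R_\omega(q,y)\qquad\text{for }p\ne q. \tag{9}
$$
By Eq. 1, $q$ also minimizes $\langle p^\sharp,x+y\rangle$. Hence $q$ is the unique MLE.

**3. The model is not Gaussian.** Otherwise there would be constants $\alpha,\gamma$ with
$$
\log R_\omega(o,x)=\alpha\langle o^\sharp,x\rangle+\gamma\qquad(x\in\mathcal S). \tag{10}
$$
Let $x\ne o$. Eq. 9 with $y=x$ gives $R_\omega(o,x)>R_\omega(x,x)=R_\omega(o,o)$, and Eq. 1 gives $\langle o^\sharp,x\rangle>\langle o^\sharp,o\rangle$. Hence $\alpha>0$. We now compare the growth of the two sides of Eq. 10.

Choose $c>0$ such that $c\|u\|o-u\in\mathcal C$ for every $u\ne0$. Let $x=go$ with $g\in T(\mathcal S)$, and put $s=(1-\omega)/(c\|g^{-1}o\|)$. The two points
$$
(c\|x\|+\omega)o-x\qquad\text{and}\qquad g^{-1}(x-so)=\omega o+s\big(c\|g^{-1}o\|o-g^{-1}o\big)
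$$
belong to $\omega o+\mathcal C$, on which $\delta>\omega$. Therefore $\lambda^+(o,x)\le c\|x\|+\omega$ and $\lambda^-(o,x)\ge s$, so that
$$
R_\omega(o,go)\le\frac{c}{1-\omega}\,\big(c\|go\|+\omega\big)\,\|g^{-1}o\| . \tag{11}
$$

Take $g=e^{tH}$ with $H=H_1-\frac1d\operatorname{Trace}(H_1)I$. This is a non-zero diagonalizable element of $\mathfrak t$, and $Ho\ne0$ because the action is free. Hence $o$ has a non-zero component in an eigenspace of $H$ with non-zero eigenvalue. Replacing $H$ by $-H$ if needed, $\|e^{tH}o\|$ grows exponentially as $t\to+\infty$.

Since $o^\sharp\in\mathcal C^*$, the function $\langle o^\sharp,x\rangle$ is bounded below on $\mathcal C$ by a positive multiple of $\|x\|$. The right side of Eq. 10 therefore grows exponentially along $x=e^{tH}o$. By Eq. 11 the left side is $O(t)$, a contradiction. $\square$
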